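# A Converse to the Bayesian Wilks Theorem, with Self-Checking Monte Carlo Confidence Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence sets computed from quasi-posterior draws are valid in locally regular models, but in a complicated model regularity is no easier to verify than identification. This paper shows that the draws themselves can certify validity. We consider likelihood and optimally weighted GMM criteria with an asymptotically Gaussian noise process, allowing weak or partial identification, boundaries and singularities. Under a prior mass condition, the only possible nonrandom limits of the posterior law of the quasi-likelihood ratio are chi-square laws with integer degrees of freedom, and the sampling law then has the same limit. In likelihood models, a chi-square posterior law with at least two degrees of freedom guarantees coverage for every prior. For a scalar subvector, percentile and profile intervals are valid whenever the marginal posterior responds to tempering as a Gaussian law does, even if the nuisance parameters are irregular. The resulting two-step confidence sets are uniformly valid, and in regular models they reduce to the usual Monte Carlo sets.

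## 1 Introduction

A researcher with a nonlinear structural model rarely knows whether standard asymptotics apply to it. Chen, Christensen and Tamer (2018, henceforth CCT) removed one part of this problem. Their confidence sets (CSs) are contour sets of the quasi-likelihood ratio (QLR), cut off at a posterior quantile of the QLR, and they do not require point identification.

Another part remains. CCT's main theory needs a finite-dimensional local reduced form, a convex tangent cone, and a positive continuous density for the prior induced on the reduced form. These objects are usually unknown. The conditions can fail under weak identification, in mixture and factor models, and near rank deficiencies.

In their simulations, CCT plot the posterior quantiles of the QLR against chi-square quantiles and find straight lines, as their Bayesian Wilks theorem predicts. An applied researcher needs the opposite implication. *If the plot is straight, is the confidence set valid?*

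This is not obvious. The plot is a one-dimensional summary of one realized criterion function, whereas coverage depends on the mean and covariance of the whole criterion process. For a unit-root autoregression the implication is false (Sims and Uhlig, 1991). We prove it for criteria whose noise is asymptotically a Gaussian process. There are three main results.

1. **A converse theorem.** Under a prior mass condition there are only two possibilities along subsequences. Either the posterior and sampling laws of the QLR both tend to the same $\chi^2_d$, or the posterior law stays away from every fixed distribution (Theorem 3.1).
2. **Arbitrary priors.** In likelihood and minimum-distance models, a straight plot with $d\ge2$ guarantees coverage with no condition on the prior (Theorem 3.2). The restriction $d\geq2$ is necessary.
3. **Subvectors.** A second check reweights the same draws to other temperatures. It certifies percentile and profile intervals for a scalar parameter, or for its identified set, without requiring a regular full model (Theorem 3.3).

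Hence one may report the Monte Carlo CS when the check passes, and enlarge it by a conservative set when the check fails, with no loss of uniform asymptotic coverage (Theorem 3.4).

The proofs rest on two rigidity lemmas. In the limit problem the normalizing constant of the tempered posterior is analytic in the data, so a check that passes with positive probability passes for all data. Its behavior at high temperature then forces the relevant statistic to be quadratic or linear in the data. Finally, the normalizing constant solves a heat equation, which determines the coefficients.

**Literature Review.** Chernozhukov and Hong (2003) and CCT deduce the shape of the quasi-posterior from regularity. We argue in the other direction.

The closest work on diagnostics concerns the bootstrap (Beran, 1997; Cavaliere, Fanelli and Georgiev, 2025). The consistency theorem in the latter paper assumes that the limiting bootstrap law is almost surely non-Gaussian, which is verified model by model. Those authors also describe a proposal by Wang (2025) to compare a quasi-posterior with a Gaussian benchmark; we know it only through their account. Here we prove that every asymptotic failure of coverage within our class is detected. Example 3 shows that posterior normality alone does not have this property.

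Our subvector check has two precursors. Data cloning assesses estimability from the way posterior variances scale with powers of the likelihood (Lele, Nadeem and Schmuland, 2010). The multiscale bootstrap studies rescaled normal scores of the probability of a region (Shimodaira, 2008).

For weak GMM we use the limit problem of Stock and Wright (2000) and Andrews and Mikusheva (2016, 2022). Andrews (2018) and Forneron (2024) give two-step procedures aimed at identification failure. Our checks use no Jacobian and no robust CS, and they also cover boundaries and singular likelihoods.

The use of analytic Gaussian integrals, expanded at large scales, comes from the theory of uniform measures (Preiss, 1987; Kirchheim and Preiss, 2002). The subsequence approach to uniformity follows Andrews, Cheng and Guggenberger (2020).

Section 2 defines the procedures and Section 3 states their properties. Section 4 gives sufficient conditions and counterexamples, and Section 5 concludes. Proofs are in Appendix A.

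## 2 Description of the Procedures

Let $L_n$ be a sample criterion on $\Theta$, let $\Pi$ be a proper prior, and let $\theta_0$ be a point of the identified set $\Theta_I$. For $\beta>0$ define
$$
d\Pi_{n,\beta}\propto e^{\beta nL_n(\theta)}\,d\Pi(\theta),\qquad \Pi_n=\Pi_{n,1},\qquad Q_n(\theta)=2n\big[\sup_\Theta L_n-L_n(\theta)\big].
$$
As in CCT, $\alpha\in(0,1)$ is the coverage level. We fix tolerances $\varepsilon_n\to0$.

### 2.1 Confidence sets for the full parameter

Let $F_n(z)=\Pi_n(Q_n\le z)$, with $\alpha$ quantile $c_{n,\alpha}$. CCT's Procedure 1 reports $\widehat\Theta_\alpha=\{\theta:Q_n(\theta)\le c_{n,\alpha}\}$. Given a finite set $\mathcal D$ of positive integers, measure the departure of the plot from a straight line by
$$
D_n=\min_{d\in\mathcal D}\ \sup_z\big|F_n(z)-F_{\chi^2_d}(z)\big|.
$$
Let $C_n$ be any valid, possibly very conservative, fallback CS.

**[Procedure A: Self-checking confidence sets]**

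1. Draw from $\Pi_n$, and compute $\widehat\Theta_\alpha$ and $D_n$.
2. If $D_n\le\varepsilon_n$, report $\widehat\Theta^*_\alpha=\widehat\Theta_\alpha$.
3. Otherwise report $\widehat\Theta^*_\alpha=\widehat\Theta_\alpha\cup C_n$.

For GMM, $C_n$ can be the $S$-set of Stock and Wright (2000). For likelihoods it can be $\{\theta:e^{nL_n(\theta)}>(1-\alpha)\int e^{nL_n}d\Pi\}$, which is valid by Markov's inequality (Robbins, 1970).

**Remark 1.** If $L_n$ is constant on $\Theta_I$, as in likelihood and minimum-distance models, a contour set covers $\theta_0$ exactly when it covers all of $\Theta_I$. For general GMM criteria our guarantees concern each point of $\Theta_I$.

### 2.2 Confidence intervals for scalar subvectors

For a nonrandom measurable $\psi:\Theta\to\mathbb R$, let $p_{n,\beta}(t)=\Pi_{n,\beta}(\psi\ge t)$ and
$$
S_n(\psi)=\sup_{t\in\mathbb R}\ \sup_{1\le\beta\le2}\Big|p_{n,\beta}(t)-\Phi\big(\sqrt\beta\,\Phi^{-1}(p_{n,1}(t))\big)\Big|.
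$$
This vanishes if $\psi$ has law $N(\hat\psi,\hat\sigma^2/\beta)$ under each $\Pi_{n,\beta}$. No new draws are needed, because $\Pi_{n,\beta}$ is obtained from $\Pi_n$ with the bounded weights $e^{-(\beta-1)Q_n/2}$.

Let $\mu$ be a scalar component of $\theta$. To cover $\mu(\theta_0)$, take $\psi_\pm=\pm\mu$. To cover its identified set, take $\psi_+(\theta)=\sup M(\theta)$ and $\psi_-(\theta)=-\inf M(\theta)$. Here $M(\theta)$ is CCT's set of values of $\mu$ observationally equivalent to $\theta$, assumed bounded. In both cases the target is $I_0=[-\psi_-(\theta_0),\psi_+(\theta_0)]$.

With $\delta=(1-\alpha)/2$, define two upper bounds:
$$
U^{\rm perc}(\psi)=\sup\{t:p_{n,1}(t)>\delta\},\qquad U^{\chi}(\psi)=\sup\{\psi(\theta):Q_n(\theta)\le\chi^2_{1,\alpha}\}.
$$
Let $\widehat M_\alpha=[-U(\psi_-),U(\psi_+)]$ for either choice of $U$. The first choice gives a percentile interval. The second gives the closed convex hull of CCT's Procedure 3 set, provided $\psi_\pm=\pm\mu$ or $L_n$ is constant on equivalence classes.

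**[Procedure B: Self-checking intervals]**

1. Draw from $\Pi_n$, and compute $\widehat M_\alpha$ and $S_n=\max\{S_n(\psi_+),S_n(\psi_-)\}$.
2. If $S_n\le\varepsilon_n$, report $\widehat M^*_\alpha=\widehat M_\alpha$.
3. Otherwise let $\widehat M^*_\alpha$ be the union of $\widehat M_\alpha$ and a fallback CS for $I_0$.

## 3 Large Sample Properties

A *design* consists of a data distribution, a model and criterion, a prior, and a point $\theta_0$. We work along arbitrary sequences of designs, so all of these, and $\psi$, may change with $n$. It suffices that every subsequence has a further subsequence on which the assumptions hold. Samples take values in Borel spaces, suprema are assumed measurable, and posterior quantities are treated as computed exactly.

### 3.1 Coverage properties of $\widehat\Theta_\alpha$

Let $K$ be a compact metric space and $E=C(K,\mathbb R^k)$. Let $X$ be a centered Gaussian element of $E$ with $X(u)\sim N(0,I_k)$ for each $u$. Its covariance across $u$ is unrestricted. Fix $\iota\in\{0,1\}$. For $x\in E$ and $\omega=(u,m)\in\Omega:=K\times\mathbb R^k$, put
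$$
q(x,\omega)=|x(u)+m|^2-\iota\,|x(u)|^2 .
$$
GMM criteria have $\iota=0$ and likelihoods have $\iota=1$.

**Assumption 3.1** (Gaussian approximation). There are nonrandom measurable maps $\omega_n=(u_n,m_n):\Theta\to\Omega$ with $m_n(\theta_0)=0$, random elements $X_n\rightsquigarrow X$ in $E$, and random variables $\ell_n$, such that $q_n(\theta):=2[\ell_n-nL_n(\theta)]$ satisfies:

(i) $\sup_{\theta:|m_n(\theta)|\le R}|q_n(\theta)-q(X_n,\omega_n(\theta))|=o_{\mathbb P}(1)$ for each $R$;

(ii) $q_n(\theta)\ge c_0|m_n(\theta)|^2-J_n$ for all $\theta$, where $c_0>0$ and $J_n=O_{\mathbb P}(1)$.

**Assumption 3.2** (Prior).

(i) For some $C_0$, $\Pi(|m_n|\le2r)\le C_0\,\Pi(|m_n|\le r)$ for all $r\ge1$ and all $n$.

(ii) For each $r>0$ and each sequence $\theta_n$ with $\sup_n|m_n(\theta_n)|<\infty$,
$$
\liminf_n\frac{\Pi\{\theta:\operatorname{dist}(\omega_n(\theta),\omega_n(\theta_n))\le r\}}{\Pi(|m_n|\le1)}>0 .
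$$

**Discussion of Assumptions:** Assumption 3.1 is a functional central limit theorem together with the information equality. It requires no smoothness, rank or convexity of the signal $m_n$. If $K$ is a single point, as for minimum-distance criteria, then $|X_n|^2$ can be absorbed into $\ell_n$ and we may take $\iota=1$. Assumption 3.2 says that prior mass grows at most polynomially with distance from $\Theta_I$, and that no nearby part of the model has negligible relative mass. The induced prior need not have a density.

Call a nonzero locally finite measure $\nu$ on $\Omega$ *doubling* if, for some $C$ and $r_0>0$, we have $\nu(|m|\le2r)\le C\nu(|m|\le r)$ for all $r\ge r_0$. For such a measure define
$$
Z_\beta(x)=\int e^{-\beta q(x,\omega)/2}\,d\nu(\omega),\qquad \rho(x)=\min_{\omega\in\operatorname{supp}\nu}q(x,\omega).
$$
Let $F_x$ be the law of $q(x,\cdot)-\rho(x)$ under the probability measure $e^{-q(x,\cdot)/2}\nu/Z_1(x)$. This is the limit version of $F_n$. We write $\chi^2_0$ for the point mass at zero.

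**Lemma 3.1.** *Let $\nu$ be doubling, and suppose $\mathbb P(F_X=F)>0$ for some distribution $F$. Then $F=\chi^2_d$ for an integer $d\ge0$, and $F_X=F$ almost surely. Moreover, for $\omega_0=(u_0,0)$ and $W=q(X,\omega_0)-\rho(X)$:*

*(i) If $\omega_0\in\operatorname{supp}\nu$, then $W\sim\chi^2_d$.*

*(ii) If $\iota=1$, then, whether or not $\omega_0\in\operatorname{supp}\nu$, $W$ is distributed as $\chi^2_d+2aN-a^2$ for some $a\ge0$ and an independent $N\sim N(0,1)$.*

Let $d_L$ denote the Lévy distance.

**Theorem 3.1** (Converse Wilks theorem). *Let Assumptions 3.1 and 3.2 hold. Every subsequence has a further subsequence along which one of the following holds.*

*(a) For some integer $d\ge0$, $d_L(F_n,\chi^2_d)=o_{\mathbb P}(1)$ and $Q_n(\theta_0)\rightsquigarrow\chi^2_d$. If $d\ge1$, then $\mathbb P(\theta_0\in\widehat\Theta_\alpha)\to\alpha$.*

*(b) For every distribution $F$ and every $\varepsilon_n\to0$, $\mathbb P(d_L(F_n,F)\le\varepsilon_n)\to0$.*

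*In particular, if $F_n$ converges in probability to a nonrandom $F$, then $F$ is a chi-square law and $Q_n(\theta_0)\rightsquigarrow F$.*

#### 3.1.1 Likelihood models with arbitrary priors

Assumption 3.2 may itself be hard to verify. When $\iota=1$, coverage does not need it.

**Theorem 3.2.** *Let Assumption 3.1 hold with $\iota=1$, let $1\notin\mathcal D$, and let the priors be arbitrary. Every subsequence has a further subsequence along which either*

*(a) $\liminf_n\mathbb P(\theta_0\in\widehat\Theta_\alpha)\ge\alpha$, or*

*(b) $\mathbb P(D_n\le\varepsilon_n)\to0$ for every $\varepsilon_n\to0$.*

In Gaussian models this yields a finite-sample statement, with a tolerance that depends on neither the model nor the prior.

**Corollary 3.1.** *Let $k\ge2$, $\mathcal D=\{2,\dots,k\}$ and $\tau>0$. There is $\varepsilon=\varepsilon(k,\alpha,\tau)>0$ such that, for every model $Y\sim N(h(\theta),I_k)$ with $h$ measurable, every prior and every $\theta_0$, the diagnostic $D$ satisfies*
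$$
\mathbb P\big(D\le\varepsilon\ \text{ and }\ \Theta_I\not\subseteq\widehat\Theta_\alpha\big)\le1-\alpha+\tau .
$$

### 3.2 Coverage properties of $\widehat M_\alpha$

Let $d\bar\Pi_n\propto e^{-|m_n|^2/2}d\Pi$ be the posterior with the noise removed.

**Assumption 3.3** (No spike). For each $\tau>0$ there are numbers $t_n\le\psi(\theta_0)$ such that:

(i) $\limsup_n\bar\Pi_n(t_n\le\psi<\psi(\theta_0))\le\tau$;

(ii) $\liminf_n\bar\Pi_n(\psi\ge t_n,\ |m_n|\le r)>0$ for every $r>0$.

**Discussion of Assumption 3.3:** Some condition of this kind is needed, since changing $\psi$ at a single point of prior mass zero changes no posterior quantity. Often $t_n=\psi(\theta_0)$ works. Smaller values accommodate a $\theta_0$ on the boundary. Differentiability of $\psi$ is not required.

**Lemma 3.2.** *Let $\nu$ be doubling, let $\nu'\le\nu$ be a measure, and put $p_\beta(x)=Z_\beta(x)^{-1}\int e^{-\beta q(x,\cdot)/2}d\nu'$ and $g=\Phi^{-1}(p_1)$. Suppose that, with positive probability,*
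$$
p_\beta(X)=\Phi\big(\sqrt\beta\,g(X)\big)\quad\text{for all }\beta\in[1,2]. \tag{1}
$$
*Then $p_\beta(x)=\Phi(\sqrt\beta\,g(x))$ for all $\beta>0$ and all $x$ in the support of $X$. On that support either $g$ is identically $-\infty$, $0$ or $+\infty$, or else $g(X)\sim N(g(0),1)$.*

**Theorem 3.3.** *Let Assumptions 3.1–3.3 hold, and let $U$ be $U^{\rm perc}$ or $U^\chi$. Every subsequence has a further subsequence along which either*

*(a) $\limsup_n\mathbb P(U(\psi)<\psi(\theta_0))\le\delta$, or*

*(b) $\mathbb P(S_n(\psi)\le\varepsilon_n)\to0$ for every $\varepsilon_n\to0$.*

### 3.3 Uniformity

**Theorem 3.4.** *Let $\mathbf P$ be a class of designs over which the fallback sets have uniform asymptotic coverage at least $\alpha$. Let $\varepsilon_n\to0$ at any rate.*

*(i) If every sequence in $\mathbf P$ satisfies the hypotheses of Theorem 3.1 or of Theorem 3.2, then*
$$
\limsup_n\sup_{\mathbf P}\mathbb P(D_n\le\varepsilon_n,\ \theta_0\notin\widehat\Theta_\alpha)\le1-\alpha,\qquad
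\liminf_n\inf_{\mathbf P}\mathbb P(\theta_0\in\widehat\Theta^*_\alpha)\ge\alpha .
$$

*(ii) If every sequence in $\mathbf P$ satisfies Assumptions 3.1–3.3 for $\psi_+$ and $\psi_-$, then*
$$
\limsup_n\sup_{\mathbf P}\mathbb P(S_n\le\varepsilon_n,\ I_0\not\subseteq\widehat M_\alpha)\le1-\alpha,\qquad
\liminf_n\inf_{\mathbf P}\mathbb P(I_0\subseteq\widehat M^*_\alpha)\ge\alpha .
$$

**Remark 2.** The checks cost nothing asymptotically in regular models. Under the conditions of CCT's Theorem 4.1(ii), their Lemma 4.1(ii) gives $D_n=o_{\mathbb P}(1)$ whenever $\mathcal D$ contains the reduced-form dimension. If $\varepsilon_n\to0$ slowly enough, then $\widehat\Theta^*_\alpha=\widehat\Theta_\alpha$ with probability tending to one, and coverage is exact.

Likewise, $S_n(\psi)=o_{\mathbb P}(1)$ whenever the usual Bernstein–von Mises approximation $N(\hat\psi,\hat\sigma^2/\beta)$ holds uniformly in $\beta\in[1,2]$. This can happen while $D_n$ stays large, for instance when likelihood and prior factor into a regular part for $\mu$ and a singular part for the nuisance parameters.

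## 4 Sufficient Conditions and Examples

### 4.1 Likelihood models

**Proposition 4.1.** *Let the data be i.i.d. and let $L_n$ be a correctly specified average log-likelihood. Assumption 3.1 holds with $\iota=1$ in each of the following cases.*

*(a) The sample space is fixed and finite, and the true cell probabilities are bounded away from zero.*

*(b) The model lies in a fixed minimal exponential family, with natural parameter $\gamma(\theta)$ in a fixed compact convex subset of the interior of the natural parameter space.*

*(c) The model and the true density $p_0$ are fixed, each $p_\theta$ is absolutely continuous with respect to $p_0$, and the scores $s_\theta=(\sqrt{p_\theta/p_0}-1)/h_\theta$ form a Donsker class with a square-integrable envelope. Here $h_\theta^2=\int(\sqrt{p_\theta}-\sqrt{p_0})^2$, and $\theta$ ranges over the points with $h_\theta>0$.*

In (a) and (b) the parameterization is an arbitrary measurable map. So, with $1\notin\mathcal D$, Procedure A is valid uniformly over true values, parameterizations and priors. Case (c) drops the differentiability, convexity and finite-dimensionality conditions of CCT's Proposition 5.2, although its Donsker condition is global.

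### 4.2 GMM models

Let $\Theta$ be a fixed compact metric space and $L_n=-\frac12\hat g_n'W_n\hat g_n$, where the $k$ sample moments $\hat g_n(\theta)$ have mean $g_n(\theta)$ and $g_n(\theta_0)=0$.

**Proposition 4.2.** *Suppose $\sqrt n(\hat g_n-g_n)$ converges weakly, in the supremum norm, to a centered Gaussian process with continuous paths and positive definite variance $\Sigma(\theta)$. Suppose also that $W_n\to\Sigma^{-1}$ uniformly in probability.*

*(i) Assumption 3.1 holds with $\iota=0$, with no further condition on $g_n$.*

*(ii) Suppose in addition that $\Theta\subset\mathbb R^p$ is a convex body, the prior density is bounded away from $0$ and $\infty$, and $g_n(\theta)=\Gamma_n(\theta-\theta_0)$. Then Assumption 3.2 holds, and Assumption 3.3 holds for every linear $\psi$, for all sequences of matrices $\Gamma_n$ and points $\theta_0\in\Theta$.*

Part (ii) covers heteroskedastic linear IV models with any number of endogenous regressors, instruments of any strength or rank, and parameters on or near the boundary.

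### 4.3 Examples

The following examples show that the main hypotheses cannot simply be removed. A flat prior means the limit of uniform priors on growing balls.

**Example 1: one degree of freedom.** Let $Y\sim N(\theta,I_2)$ and $\Theta=\{\theta:\theta_2=a\}\cup\{0\}$, with $\theta_0=0$ and a flat prior on the line. Let $c=\chi^2_{1,\alpha}$ and let $f$ be the $\chi^2_1$ density. A Taylor expansion shows that the non-coverage probability is
$$
\mathbb P(Y_1^2+2aY_2-a^2>c)=1-\alpha+a^2f(c)/c+o(a^2)\qquad(a\to0).
$$
Whenever coverage fails, the likelihood is maximized on the line and the posterior law of the QLR is $\chi^2_1$. So Theorem 3.2 is false if $1\in\mathcal D$.

**Example 2: GMM with an arbitrary prior.** Let $\iota=0$ and $K=\{1,2\}$, with $X(1)$ and $X(2)$ independent. The model consists of the truth $(1,0)$ and the set $\{2\}\times V$, where $V$ is a $d$-dimensional subspace. The prior is flat on the latter set. Then $Q(\theta_0)=(\chi^2_k-\chi^2_{k-d})_+$ with independent terms. Whenever this is positive, the posterior law of the QLR is $\chi^2_d$. The non-coverage probability tends to $1/2$ as $k\to\infty$. So Theorem 3.2 does not extend to $\iota=0$.

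**Example 3: a normal posterior is not enough.** Let $Y_i\sim N(\mu/\sqrt n,1)$, with a $N(0,1)$ prior. Assumptions 3.1–3.3 hold for each fixed $\mu_0$, and the posterior is exactly normal. Yet the percentile interval has coverage near zero when $|\mu_0|$ is large. The statistic $S_n$ detects the problem, because the tempered posterior variance is $1/(1+\beta)$.

**Example 4: a unit root.** In a Gaussian first-order autoregression with known variance and a flat prior, the posterior law of the QLR is exactly $\chi^2_1$. At a unit root its sampling law converges to that of a squared Dickey–Fuller $t$-statistic. Here Assumption 3.1 fails.

## 5 Conclusion

Within the Gaussian class of Assumption 3.1, and under the stated prior conditions, the validity of a Monte Carlo confidence set can be certified from the draws that produce it. Nothing need be known about identification or about the local geometry of the model.

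The results have limits. They give no numerical value for the tolerance in a given sample. The checks do not test the information equality or the convergence of the sampler. They are also one-sided: in some boundary problems $\widehat\Theta_\alpha$ is valid although the check fails, and the fallback then enlarges it unnecessarily.

## Appendix A: Proofs and Additional Results

### A.1 Proofs for the limit problem

Let $H\subset E$ be the Cameron–Martin space of $X$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We use three standard facts (Bogachev, 1998, Chapters 2 and 3).

- The inclusion $H\to E$ is continuous.
- The support of $X$ is the closure $E_0$ of $H$ in $E$.
- For any orthonormal basis $(e_j)$ of $H$, we have $X=\sum_j\xi_je_j$ almost surely in $E$, with $\xi_j$ i.i.d. $N(0,1)$.

In particular, $\sum_je_j(u)e_j(u)'=I_k$ for every $u$.

Write $\partial_y$ for the derivative in direction $y$, $\partial_j=\partial_{e_j}$, $\nabla$ for the gradient in $H$, and $\Delta=\sum_j\partial_j^2$. Call a function on $E$ *analytic* if it is continuous and is real-analytic on every finite-dimensional affine subspace.

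**Lemma A.1.** *If $f$ is analytic and $\mathbb P(f(X)=0)>0$, then $f=0$ on $E_0$.*

*Proof.* Fix $J$ and let $Y_J=X-\sum_{j\le J}\xi_je_j$. A real-analytic function on $\mathbb R^J$ either vanishes identically or has a null zero set. By Fubini's theorem, $\{f(X)=0\}$ therefore differs by a null set from the event that $f$ vanishes on $Y_J+\operatorname{span}(e_1,\dots,e_J)$. So it is independent of $\xi_1,\dots,\xi_J$ for every $J$, and hence of itself. Its probability is thus one, and the closed set $\{f=0\}$ contains the support. ∎

**Lemma A.2.** *Let $\nu$ be doubling, $\nu'\le\nu$, $Z'_\beta(x)=\int e^{-\beta q(x,\cdot)/2}d\nu'$ and $k'=(1-\iota)k$.*

*(i) $Z'_\beta(x)$ is analytic in $x$ and real-analytic in $\beta>0$. If $\nu'\ne0$, then $-\frac2\beta\log Z'_\beta(x)\to\min_{\operatorname{supp}\nu'}q(x,\cdot)$ as $\beta\to\infty$.*

*(ii) For $x,y\in E$ there is $C$ such that $|\partial_y^jZ'_\beta(x)|\le C\beta^{j/2}Z_\beta(x)$ for $j\le3$ and $0<\beta\le1$.*

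*(iii) For $x\in H$,*
$$
\Delta Z'_\beta+2\beta^2\partial_\beta Z'_\beta+\beta k'Z'_\beta-2\iota\beta\langle x,\nabla Z'_\beta\rangle=0. \tag{2}
$$
*Consequently $\Psi=\log Z_\beta$ satisfies*
$$
\Delta\Psi+\|\nabla\Psi\|^2+2\beta^2\partial_\beta\Psi+\beta k'-2\iota\beta\langle x,\nabla\Psi\rangle=0. \tag{3}
$$

*Proof.* For $x$ in a bounded set,
$$
\tfrac12|m|^2-C\le q(x,\omega)\le2|m|^2+C. \tag{4}
$$

(i) On a finite-dimensional affine subspace, $q$ is a polynomial in the coordinates of $x$. The lower bound in (4) holds for its real part when the coordinates are complex and bounded. Since $\nu(|m|\le r)$ grows at most polynomially, dominated convergence gives continuity and analyticity in $x$, and likewise in $\beta$. The limit is Laplace's principle.

(ii) We have $|\partial_yq|\le C(1+|m|)$, $|\partial_y^2q|\le C$ and $\partial_y^3q=0$. Hence
$$
|\partial^j_ye^{-\beta q/2}|\le C\beta^{j/2}(1+\sqrt\beta|m|)^3e^{-\beta|m|^2/4}.
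$$
Put $r=r_0/\sqrt\beta$. Split the integral into $\{|m|\le r\}$ and the shells $\{2^{i-1}r<|m|\le2^ir\}$, and use the doubling property. This gives $|\partial_y^jZ'_\beta|\le C\beta^{j/2}\nu(|m|\le r)$. By (4), $Z_\beta(x)\ge C^{-1}\nu(|m|\le r)$.

(iii) Let $w=(1-\iota)x(u)+m$. Then $\partial_jq=2e_j(u)'w$, so $\|\nabla q\|^2=4|w|^2$ and $\Delta q=2k'$. For both values of $\iota$ we have $|w|^2=q-\iota\langle x,\nabla q\rangle$. Thus $f=e^{-\beta q/2}$ satisfies
$$
\Delta f=\big[\beta^2(q-\iota\langle x,\nabla q\rangle)-\beta k'\big]f,
$$
which is (2) for $f$. Integrate against $\nu'$. The sum over $j$ commutes with the integral because $\sum_j|\partial_j^2f|\le(\beta^2|w|^2+\beta k')f$ is integrable. ∎

**Proof of Lemma 3.1.**

*Step 1: the identity holds for all data.* Let $\Lambda(\beta)=\log\int e^{-(\beta-1)z/2}dF(z)$. If $F_x=F$, then
$$
\log Z_\beta(x)=\log Z_1(x)-\tfrac12(\beta-1)\rho(x)+\Lambda(\beta).
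$$
So $\Lambda$ is finite and smooth on $(0,\infty)$, and $\Lambda(\beta)/\beta\to0$ as $\beta\to\infty$ by Lemma A.2(i).

With positive probability, $\beta\mapsto\log Z_\beta(X)-\Lambda(\beta)$ is affine. Each second divided difference in $\beta$ is an analytic function of $x$, so by Lemma A.1 it vanishes on $E_0$. Letting $\beta\to\infty$ identifies the slope, and we obtain
$$
\log Z_\beta(x)=c(x)-\tfrac12\beta\rho(x)+\Lambda(\beta)\qquad(x\in E_0,\ \beta>0). \tag{5}
$$
By uniqueness of Laplace transforms, $F_x=F$ on $E_0$. Solving (5) at $\beta=1,2$ shows that $c$ and $\rho$ agree on $E_0$ with analytic functions.

*Step 2: $\rho$ is quadratic.* For $x,y\in E_0$ and $j=1,2,3$, Lemma A.2(ii) gives $\partial_y^j\log Z_\beta(x)=O(\beta^{j/2})$ as $\beta\to0$. With $j=1$, (5) yields $\partial_yc=0$, so $c$ is constant. With $j=3$ it yields $\beta\,\partial_y^3\rho=O(\beta^{3/2})$, so $\partial_y^3\rho=0$.

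Thus $\rho$ is a polynomial of degree at most two on each finite-dimensional subspace. It is continuous on $H$, so
$$
\rho(x)=\langle x,Bx\rangle+2\langle b,x\rangle+\rho(0)\qquad(x\in H)
$$
for a bounded self-adjoint operator $B$ and some $b\in H$.

*Step 3: the coefficients.* Substituting (5) into (3) gives
$$
2\Lambda'(\beta)=-\frac d\beta-\Big[\tfrac14\|\nabla\rho\|^2-\rho+\iota\langle x,\nabla\rho\rangle\Big],\qquad d:=k'-\sum_j\langle e_j,Be_j\rangle .
$$
The bracket must vanish, because $\Lambda(\beta)/\beta\to0$. Since $\Lambda(1)=0$, we get $\Lambda(\beta)=-\frac d2\log\beta$. As $\Lambda$ is nonincreasing, $d\ge0$. Hence $F=\chi^2_d$, with $d$ so far a real number.

Setting the quadratic, linear and constant parts of the bracket to zero gives
$$
B^2=(1-2\iota)B,\qquad Bb=(1-\iota)b,\qquad\|b\|^2=\rho(0).
$$
So $(1-2\iota)B$ is an orthogonal projection. Its trace is finite, hence an integer, and therefore $d$ is an integer. If $\omega_0\in\operatorname{supp}\nu$, then $\rho(0)\le q(0,\omega_0)=0$, so $b=0$.

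*Step 4: the sampling law.* Suppose $\iota=1$. Then $T=-B$ is a projection of rank $d$, $Tb=0$, and $q(\cdot,\omega_0)=0$. Therefore
$$
q(x,\omega_0)-\rho(x)=\|Tx\|^2-2\langle b,x\rangle-\|b\|^2\qquad(x\in H). \tag{6}
$$

Suppose instead that $\iota=0$ and $\omega_0\in\operatorname{supp}\nu$. The evaluation map $A:x\mapsto x(u_0)$ satisfies $AA^*=I_k$. So $q(x,\omega_0)=\langle x,B_0x\rangle$, where $B_0=A^*A$ is a projection of rank $k$. From $\rho\le q(\cdot,\omega_0)$ we get $B\le B_0$. Hence $T=B_0-B$ is a projection of rank $d$, and (6) holds with $b=0$.

Choose a basis of $H$ that contains a basis of the range of $T$ and, if $b\ne0$, the vector $-b/\|b\|$. Apply (6) to the partial sums of $\sum_j\xi_je_j$, and pass to the limit by continuity on $E_0$. This proves (i) and (ii), with $a=\|b\|$. ∎

**Proof of Lemma 3.2.** The cases $\nu'=0$ and $\nu'=\nu$ give $g\equiv-\infty$ and $g\equiv+\infty$. Otherwise $0<p_\beta<1$ and $g$ is analytic. By Lemma A.1, the identity (1) holds for all $x\in E_0$ and $\beta\in[1,2]$. By analyticity in $\beta$, it holds for all $\beta>0$.

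For $x,y\in E_0$, with $\phi$ the standard normal density,
$$
\partial_y^2p_\beta=\phi(\sqrt\beta g)\big[\sqrt\beta\,\partial_y^2g-\beta^{3/2}g\,(\partial_yg)^2\big].
$$
By Lemma A.2(ii) the left side is $O(\beta)$ as $\beta\to0$. Hence $\partial_y^2g=0$, and $g(x)=g(0)+\langle v,x\rangle$ on $H$ for some $v\in H$.

Both $Z_\beta$ and $p_\beta Z_\beta$ solve (2), so on $H$
$$
\Delta p_\beta+2\langle\nabla p_\beta,\nabla\Psi\rangle+2\beta^2\partial_\beta p_\beta-2\iota\beta\langle x,\nabla p_\beta\rangle=0 .
$$
Substitute $p_\beta=\Phi(\sqrt\beta g)$ and divide by $2\sqrt\beta\,\phi(\sqrt\beta g)$. This gives
$$
\langle v,\nabla\Psi\rangle=\beta\big[\iota\langle v,x\rangle-\kappa g(x)\big],\qquad\kappa=\tfrac12(1-\|v\|^2). \tag{7}
$$
If $v=0$, then (7) gives $g\equiv0$.

Otherwise take $e_1=v/\|v\|$. Integrating (7) gives, for $x\perp e_1$ and $s\in\mathbb R$,
$$
\Psi(x+se_1)=\Psi(x)+\beta\big[\tfrac12(\iota-\kappa)s^2-\kappa\,g(0)\,s/\|v\|\big].
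$$
In particular, the derivatives of $\Psi$ at $se_1$ in the directions $e_j$, $j\ge2$, do not depend on $s$. Equation (3) at the point $se_1$ is therefore a polynomial identity in $s$. Its coefficient of $s^2$ is
$$
\beta^2\big[(\iota-\kappa)^2+(\iota-\kappa)-2\iota(\iota-\kappa)\big]=-\beta^2\kappa(1-\kappa).
$$
This must vanish, and $\kappa<1/2$. So $\kappa=0$ and $\|v\|=1$. By continuity, $g(X)=g(0)+\xi_1$. ∎

### A.2 Proofs for the remaining results of Section 3

Start from any subsequence. Let $r_n(R)$ be the supremum in Assumption 3.1(i). Along a further subsequence, $\omega_n(\theta_0)\to\omega_0=(u_0,0)$ and $(X_n,J_n,(r_n(R))_{R\in\mathbb N})$ converges in law in a Polish space. By Skorokhod's representation and the transfer theorem (Kallenberg, 2002, Theorems 4.30 and 6.10), we may realize the samples on one probability space so that this convergence is almost sure. Then, almost surely,
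$$
\sup_nJ_n<\infty,\qquad\sup_{|m_n(\theta)|\le R}|q_n(\theta)-q(X,\omega_n(\theta))|\to0\quad\text{for all }R. \tag{8}
$$
Below, $q$ abbreviates $q(X,\cdot)$.

Take constants $a_n>0$ and nonrandom sets $A_n\subseteq\Theta$. Suppose that the images of $a_n^{-1}\Pi|_{A_n}$ under $\omega_n$ converge vaguely to $\nu'$. Then, for continuous $f$ with compact support and $\beta>0$,
$$
a_n^{-1}\int_{A_n}f(q_n)e^{-\beta q_n/2}\,d\Pi\ \to\ \int f(q)e^{-\beta q/2}\,d\nu'. \tag{9}
$$
Indeed, by Assumption 3.1(ii) and (4), both integrands vanish outside a bounded range of $m$. On that range (8) applies, and the integrand on the right is continuous with compact support.

**Lemma A.3.** *Let Assumptions 3.1 and 3.2 hold, and let $a_n=\Pi(|m_n|\le1)$. Along a further subsequence, the images $\nu_n$ of $a_n^{-1}\Pi$ converge vaguely to a doubling measure $\nu$ with $\omega_0\in\operatorname{supp}\nu$. Almost surely, (9) holds for all bounded continuous $f$, and*
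$$
\inf_\Theta q_n\to\rho(X),\qquad\limsup_n\inf_{A_n}q_n\le\min_{\operatorname{supp}\nu'}q\quad\text{if }\nu'\ne0 .
$$

*Proof.* Assumption 3.2(i) gives $a_n>0$ and $\nu_n(|m|\le2^i)\le C_0^i$. So a vague subsequential limit $\nu$ exists, and $\nu(|m|\le1)\ge1$. For $r\geq 1$, the portmanteau inequalities give
$$
\nu(|m|\le2r)\le\liminf_n\nu_n(|m|<4r)\le C_0^2\,\nu(|m|\le r).
$$
The same growth bound, together with Assumption 3.1(ii), makes the contribution of $\{|m_n|>R\}$ to (9) uniformly small as $R\to\infty$. This extends (9) to bounded continuous $f$.

Each point of $\operatorname{supp}\nu'$ is a limit of points $\omega_n(\theta_n)$ with $\theta_n\in A_n$. With (8), this gives the upper bound for $\inf_{A_n}q_n$, and for $\inf_\Theta q_n$ on taking $A_n=\Theta$.

By Assumption 3.2(ii), if $m_n(\theta_n)$ is bounded, then every limit point of $\omega_n(\theta_n)$ lies in $\operatorname{supp}\nu$. This applies to $\theta_0$. By Assumption 3.1(ii) it also applies, on each sample path, to approximate minimizers of $q_n$. Hence $\liminf_n\inf_\Theta q_n\ge\rho(X)$. ∎

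**Proof of Theorem 3.1.** We have $Q_n=q_n-\inf_\Theta q_n$. By Lemma A.3, almost surely $F_n\to F_X$ weakly and $Q_n(\theta_0)\to q(X,\omega_0)-\rho(X)$.

Suppose $\mathbb P(F_X=F)>0$ for some $F$. Then Lemma 3.1(i) gives the two limits in (a). If $d\ge1$, then $c_{n,\alpha}\to\chi^2_{d,\alpha}$, and the coverage statement follows.

Otherwise, for each $F$, we have $d_L(F_n,F)\to d_L(F_X,F)>0$ almost surely, which gives (b). If $F_n$ converges in probability to a nonrandom $F$, then (b) is impossible on every subsequence, and the last claim follows. ∎

**Proof of Theorem 3.2.** Let $a_n(j)=\Pi(|m_n|\le j)$. Pass to a subsequence on which $a_n(j)/a_n(j+1)\to\lambda_j$ for every $j\in\mathbb N$, with $0/0=0$.

*Case 1: $\lambda_j=0$ for infinitely many $j$.* By (8), $q_n$ is eventually uniformly bounded on $\{|m_n|\le j+1\}$. So for such $j$,
$$
\Pi_n(|m_n|\le j)\le C\,a_n(j)/a_n(j+1)\to0 .
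$$
Since $\inf q_n\le q_n(\theta_0)\to0$, Assumption 3.1(ii) confines $\{Q_n\le z\}$ to a bounded range of $m_n$. Thus $F_n(z)\to0$ for each $z$. So $D_n\to1$ almost surely, and (b) holds.

*Case 2: $\lambda_j>0$ for all $j\ge j_0$.* Put $a_n=a_n(j_0)$. The images of $a_n^{-1}\Pi$ are bounded on compact sets. Along a subsequence they converge vaguely to a nonrandom $\nu\ne0$. Let $N_n=a_n^{-1}\int e^{-q_n/2}d\Pi$. By (9), $\liminf_nN_n\ge Z_1(X)>0$.

If $\liminf_nD_n>0$ almost surely, then (b) holds. Suppose not, and take a sample path satisfying (8) with $\liminf_nD_n=0$. Along a path-dependent subsequence,
$$
F_n\to\chi^2_d\ \text{ for some }d\in\mathcal D,\qquad \inf q_n\to\rho^*\in\mathbb R,\qquad N_n\to N^*\in(0,\infty].
$$
For $\beta=1$ and $A_n=\Theta$, the left side of (9) equals $N_n\int f(\inf q_n+z)\,dF_n(z)$, and the right side is finite. Hence $N^*<\infty$ and
$$
\int f(q)e^{-q/2}\,d\nu=N^*\,\mathbb Ef(\rho^*+\chi^2_d)
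$$
for all continuous $f$ with compact support.

It follows that $\nu(q\le s)=C(s-\rho^*)_+^{d/2}$ for some $C>0$. By (4), $\nu(|m|\le r)$ lies between two positive multiples of $r^d$ for large $r$. So $\nu$ is doubling, $d$ is determined by $\nu$, and $F_X=\chi^2_d$ on this path. Such paths have positive probability, so Lemma 3.1 applies. In particular, $F_X=\chi^2_d$ almost surely.

If $\theta_0\notin\widehat\Theta_\alpha$, then $\Pi_n(q_n\le q_n(\theta_0))\ge\alpha$. Now $q_n(\theta_0)\to0$ and $q_n$ is bounded below uniformly in $n$. Approximating an indicator from above in (9) gives, almost surely,
$$
\limsup_n\Pi_n(q_n\le q_n(\theta_0))\le\frac{\int1\{q\le0\}e^{-q/2}d\nu}{Z_1(X)}=F_{\chi^2_d}(-\rho(X)).
$$
By Fatou's lemma and Lemma 3.1(ii),
$$
\limsup_n\mathbb P(\theta_0\notin\widehat\Theta_\alpha)\le\mathbb P(\chi^2_d+2aN-a^2\ge\chi^2_{d,\alpha}). \tag{10}
$$
The variable $V=e^{aN-a^2/2}$ has mean one. By Jensen's inequality, for every real $y$,
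$$
\mathbb P(\chi^2_2+2\log V\ge y)=\mathbb E\min(1,Ve^{-y/2})\le\min(1,e^{-y/2})=\mathbb P(\chi^2_2\ge y).
$$
Since $d\ge2$, we may write $\chi^2_d=\chi^2_2+\chi^2_{d-2}$ and condition on the second term. This bounds the right side of (10) by $1-\alpha$, which proves (a). ∎

**Proof of Corollary 3.1.** If the claim fails, choose a counterexample for each $\varepsilon_n=1/n$. This sequence satisfies Assumption 3.1 with $K$ a point, $\iota=1$, $X_n=Y-h(\theta_0)$, $m_n=h(\theta_0)-h(\theta)$ and $q_n=|m_n|^2+2m_n'X_n$. By Remark 1, each alternative of Theorem 3.2 gives a contradiction. ∎

**Proof of Theorem 3.3.** Let $t_{n,0}=\psi(\theta_0)$. For $j\ge1$, let $t_{n,j}$ be given by Assumption 3.3 with $\tau=1/j$. Put $A_{n,j}=\{\psi\ge t_{n,j}\}$.

In the setting of Lemma A.3, pass to a diagonal subsequence on which the images of $a_n^{-1}\Pi|_{A_{n,j}}$ converge vaguely to measures $\nu^j\le\nu$. Define $p^j_\beta$ and $g^j$ from $\nu^j$ as in Lemma 3.2. Then $p_{n,\beta}(t_{n,j})\to p^j_\beta(X)$ almost surely, for all $j$ and $\beta$. Since $q(0,\omega)=|m|^2$, the same argument gives $\bar\Pi_n(A_{n,j})\to p^j_1(0)$.

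The map $p\mapsto\Phi(\sqrt\beta\,\Phi^{-1}(p))$ is continuous on $[0,1]$. So if (1) fails almost surely for some $j\ge0$, then $\liminf_nS_n(\psi)>0$ almost surely, and (b) holds. Otherwise Lemma 3.2 applies to every $j$.

Let $j\ge1$. Assumption 3.3(ii) gives $\nu^j(|m|\le r)>0$ for each $r>0$. For $\beta\ge1$,
$$
\Phi\big(\sqrt\beta\,g^j(0)\big)=p^j_\beta(0)\ge e^{-\beta r^2/2}\,\nu^j(|m|\le r)/Z_1(0).
$$
Letting $\beta\to\infty$ gives $g^j(0)\ge-r$. As $r$ is arbitrary, $p_1^j(0)\ge1/2$.

By Assumption 3.3(i), $p^0_1(0)\ge p^j_1(0)-1/j$ for all $j\geq1$. Thus $g^0(0)\ge0$. By Lemma 3.2, $G=g^0(X)$ is either identically $0$, identically $+\infty$, or normal with nonnegative mean and unit variance. Let $z=\Phi^{-1}(1-\delta)>0$, so that $z^2=\chi^2_{1,\alpha}$. In each case $\mathbb P(G\le-z)\le\delta$.

If $U^{\rm perc}(\psi)<\psi(\theta_0)$, then $p_{n,1}(t_{n,0})\le\delta$. Since $p_{n,1}(t_{n,0})\to\Phi(G)$, Fatou's lemma gives (a) for $U^{\rm perc}$.

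If $U^\chi(\psi)<\psi(\theta_0)$, then $\inf_{A_{n,0}}Q_n\ge z^2$. By Lemmas A.3 and A.2(i),
$$
\limsup_n\inf_{A_{n,0}}Q_n\le\min_{\operatorname{supp}\nu^0}q-\rho(X)=\lim_{\beta\to\infty}-\tfrac2\beta\log\Phi(\sqrt\beta\,G)=(G\wedge0)^2 .
$$
Fatou's lemma gives (a) for $U^\chi$ as well. ∎

**Proof of Theorem 3.4.** If a bound fails, it fails by a fixed margin along some subsequence of designs.

For (i), apply Theorem 3.1 or Theorem 3.2 to that subsequence. Recall that $d_L$ is at most the supremum distance and that $\mathcal D$ is a finite set of positive integers. Along a further subsequence, either $\liminf_n\mathbb P(\theta_0\in\widehat\Theta_\alpha)\ge\alpha$ or $\mathbb P(D_n\le\varepsilon_n)\to0$. (Alternative (a) of Theorem 3.1 with $d=0$ falls under the second case.)

In the first case both bounds hold, because $\widehat\Theta^*_\alpha\supseteq\widehat\Theta_\alpha$. In the second case the first bound is immediate, and the second holds because $\widehat\Theta^*_\alpha\supseteq C_n$ with probability tending to one. Either way we have a contradiction.

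For (ii), apply Theorem 3.3 to $\psi_+$ and then to $\psi_-$. If (a) holds for both, the limiting non-coverage probability of $\widehat M_\alpha$ is at most $2\delta=1-\alpha$. Otherwise $\mathbb P(S_n\le\varepsilon_n)\to0$. Conclude as before. ∎

### A.3 Proofs for Section 4

An asymptotically equicontinuous process indexed by a dense subset of $K$ is uniformly within $o_{\mathbb P}(1)$ of a process with paths in $E$. To see this, interpolate it with a partition of unity subordinate to balls of shrinking radius. We use this to define $X_n$ when the empirical process has discontinuous paths.

**Proof of Proposition 4.1.** Take $\ell_n=nL_n(\theta_0)$ throughout. In (a) and (b), $K$ is a point and $X_n\rightsquigarrow N(0,I_k)$ by Lyapunov's theorem.

(a) Let $\pi(\theta)$ and $\hat\pi$ be the model and empirical probabilities of all cells but one. Let $V$ be the true covariance matrix of the corresponding indicators. Put
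$$
X_n=\sqrt nV^{-1/2}(\hat\pi-\pi(\theta_0)),\qquad m_n=\sqrt nV^{-1/2}(\pi(\theta_0)-\pi(\theta)).
$$
Then $q_n(\theta)=2n[\mathrm{KL}(\hat\pi\|\pi(\theta))-\mathrm{KL}(\hat\pi\|\pi(\theta_0))]$. A Taylor expansion gives $2n\,\mathrm{KL}(\hat\pi\|\pi(\theta))=|X_n+m_n|^2+o_{\mathbb P}(1)$ uniformly for bounded $m_n$. Pinsker's inequality bounds the same quantity below by $c|X_n+m_n|^2$ for all $\theta$. These two facts give parts (i) and (ii) of Assumption 3.1.

(b) Let $A$ be the cumulant function, $\bar T$ the mean sufficient statistic, $\gamma_0=\gamma(\theta_0)$ and $V=\nabla^2A(\gamma_0)$. Put
$$
X_n=-\sqrt nV^{-1/2}(\bar T-\nabla A(\gamma_0)),\qquad m_n=\sqrt nV^{1/2}(\gamma(\theta)-\gamma_0).
$$
Then
$$
q_n=2m_n'X_n+2n\big[A(\gamma)-A(\gamma_0)-\nabla A(\gamma_0)'(\gamma-\gamma_0)\big].
$$
By compactness and convexity, the second term is $|m_n|^2+O(|m_n|^3/\sqrt n)$ and is at least $c|m_n|^2$.

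(c) This is the standard generalized-score expansion (Liu and Shao, 2003). Let $\mathbb G_n$ be the empirical process. We have $P_0s_\theta=-h_\theta/2$ and $P_0s_\theta^2=1$, so $\operatorname{Var}(s_\theta)=1-h_\theta^2/4\ge1/2$.

Let $u_n(\theta)$ be $s_\theta$ centered and scaled to unit variance, with any fixed value when $h_\theta=0$. Let $K$ be the $L^2(P_0)$ closure of these functions, which is compact by the Donsker property. Take $k=1$, $m_n=-2\sqrt n\,h_\theta$, and $X_n$ the interpolation of $\mathbb G_n$.

The inequality $\log(1+y)\le y$ gives $q_n\ge\frac12m_n^2+2m_n\mathbb G_ns_\theta$, which proves part (ii) of Assumption 3.1. For bounded $m_n$, the envelope condition gives $\max_i|h_\theta s_\theta(Y_i)|=o_{\mathbb P}(1)$ uniformly. The squares $s_\theta^2$ form a Glivenko–Cantelli class (van der Vaart and Wellner, 1996, Lemma 2.10.14). Expanding the logarithm to second order therefore gives $q_n=m_n^2+2m_n\mathbb G_ns_\theta+o_{\mathbb P}(1)$. Since $\operatorname{Var}(s_\theta)\to1$ uniformly on this range, part (i) follows. ∎

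**Proof of Proposition 4.2.** (i) Take $K=\Theta$, $u_n(\theta)=\theta$, $m_n=\sqrt n\,\Sigma^{-1/2}g_n$ and $\ell_n=0$. Let $X_n$ interpolate $\tilde X_n=\sqrt n\,\Sigma^{-1/2}(\hat g_n-g_n)$. Then $q_n=(1+o_{\mathbb P}(1))|\tilde X_n+m_n|^2$ uniformly in $\theta$, and both parts of Assumption 3.1 follow.

(ii) Let $N(r)=\{\theta\in\Theta:\sqrt n|\Gamma_n(\theta-\theta_0)|\le r\}$, which is a convex body. For a fixed $C$ we have $N(r/C)\subseteq\{|m_n|\le r\}\subseteq N(Cr)$, and $\Pi$ is comparable to volume.

Contraction toward $\theta_0$ by a factor $\lambda\le1$ maps $N(r)$ into $N(\lambda r)$. So $\operatorname{vol}N(\lambda r)\ge\lambda^p\operatorname{vol}N(r)$, which gives Assumption 3.2(i).

Contraction toward $\theta_n\in N(R)$ maps $N(R)$ onto a subset of $\Theta$ of volume $\lambda^p\operatorname{vol}N(R)$. On that subset, $|\theta-\theta_n|\le\lambda\operatorname{diam}\Theta$ and $\sqrt n|g_n(\theta)-g_n(\theta_n)|\le2\lambda R$. Since $\Sigma^{-1/2}$ is uniformly continuous, taking $\lambda$ small gives Assumption 3.2(ii).

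Assumption 3.3 is trivial for constant $\psi$. Otherwise let $w_n$ be the length of the interval $\psi(N(1))$, and put $t_n=\psi(\theta_0)-\lambda w_n$. Contracting $N(1)$ toward $\theta_0$ by the factor $\min(\lambda,r/C)$ gives Assumption 3.3(ii).

A convex body in $\mathbb R^p$ contains the two cones that join any hyperplane section to its extreme points in the normal direction. Hence, under the uniform law on $N(r)$ with $r\ge1$, the density of $\psi$ is at most $p/w_n$. The slab $\{t_n\le\psi<\psi(\theta_0)\}$ thus occupies at most a fraction $p\lambda$ of $N(r)$. Summing over $r=2^i$, with the Gaussian weights in $\bar\Pi_n$ and the bound $\operatorname{vol}N(2^i)\le2^{ip}\operatorname{vol}N(1)$, shows that the slab has $\bar\Pi_n$-mass at most $C'\lambda$. Choosing $\lambda\le\tau/C'$ gives Assumption 3.3(i). ∎
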